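# When Is Short-Lived Capital Better? Comparing Lifetimes in Repeated Infrastructure Investment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assets with unequal lives are commonly ranked by their equivalent annual cost. When this cost is the same, the shorter-lived asset is thought to be the better one, because it returns the investment decision to the firm more often. We examine this belief in the optimal multiple stopping model of Dahlgren and Leung, with a geometric Brownian price, a common lead time, and unlimited reinvestment. The cash flow is any continuous nondecreasing function of the price that grows at most linearly and crosses the annual cost. We prove that the shorter lifetime is strictly better whenever the firm would wait under both lifetimes, and at all sufficiently high prices. It is better at every price if it divides the longer lifetime, or if it is short relative to a time scale set by the market. In contrast, for any fixed non-integer ratio of lifetimes, the ranking reverses arbitrarily often at intermediate prices once the lifetimes are long enough. The positive results rest on a property of the Gaussian random walk with positive drift: its limiting overshoot increases with the time step in the dispersive order. As an application, we show that with equal lead times the critical investment cost of short-lived capital never exceeds its net present value benchmark.

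*Keywords:* optimal multiple stopping, real option, equivalent annual cost, Gaussian random walk, dispersive order

*MSC:* 60G40, 60G50, 60E15. *JEL:* C61, G13, G31

## 1. Introduction

A producer of power, water or fuel can often obtain the same capacity from durable equipment or from cheaper equipment that wears out sooner. The textbook comparison spreads each purchase price over the life of the asset and selects the lower equivalent annual cost. This rule assumes that every unit is replaced on expiry. In practice, the firm may stay out of the market when prices are poor, and short-lived capital offers that choice more often. It is therefore tempting to break a tie in annual cost in favor of the shorter life.

Dahlgren and Leung (2015) built a model in which this reasoning can be tested. Their firm invests repeatedly, and the lifetime of its capital acts as a refraction time between investments. They motivate the model with a choice between a 3-year and a 10-year project. This leads to a basic question. *At the same equivalent annual cost and lead time, is the 3-year project worth more?* A 5-year project is certainly worth at least as much as a 10-year one, since two of them reproduce it. No such replication is available for 3 and 10.

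Our main result answers the question for a geometric Brownian price and a general nondecreasing cash flow (Assumption 1). The shorter lifetime has the lower investment threshold, and it has the strictly higher value at all prices up to that threshold. For convex cash flows, including those of Dahlgren and Leung, the advantage extends to every price at which the long-lived project would be postponed. The shorter lifetime also wins at all sufficiently high prices. It wins at every price if it divides the longer lifetime, or if it lies below a bound that depends only on the price dynamics and the discount rate (Theorem 1).

Some restriction of this kind is necessary. Fix any market, any such cash flow, and any non-integer ratio of lifetimes. As the lifetimes grow, the number of reversals of the ranking along the price axis tends to infinity (Theorem 2). Borrowing a term from capital theory (Samuelson, 1966), we call this *reswitching*.

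These results also bear on the critical investment cost, which is the highest cost at which short-lived capital is preferred at every price. In an example with shorter lifetime and shorter lead time, Dahlgren and Leung find it to be twice the net present value (NPV) benchmark. We show that with equal lead times it never exceeds that benchmark.

The idea that uncertainty favors short-lived assets appears in Baldwin and Ruback (1986) and Brown and Davis (1998). Gryglewicz et al. (2008) study a single investment of finite life. For refracted multiple stopping, general theory and threshold rules are given by Carmona and Touzi (2008), Carmona and Dayanik (2008) and Leung et al. (2015). Christensen and Lempa (2015) solve problems with infinitely many rights when the refraction time is exponential. Dahlgren and Leung study the dependence on lifetime numerically, at a fixed purchase price. To our knowledge, no earlier theorem in this setting compares two arbitrary deterministic lifetimes at equal annual cost.

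Our method starts by expressing the value through the extremum of a random walk, an idea from Darling et al. (1972) and Boyarchenko and Levendorskii (2002). The lifetime then acts as noise added to the investment threshold. Lehmann (1988) showed that the dispersive order is a natural way to compare such noise. The new step is to prove this ordering between any two time steps. The literature on Gaussian overshoots and discretely sampled stopping instead provides series and small-step expansions (Siegmund, 1985; Chang and Peres, 1997; Dupuis and Wang, 2005; Mannella, 2026).

Section 2 sets up the model. Section 3 studies the random walk and states the comparison theorems, which are proved in the appendices. Section 4 treats the critical investment cost, and Section 5 concludes.

## 2. Problem Formulation

The output price follows
$$dX_t=\alpha X_t\,dt+\sigma X_t\,dB_t,\qquad X_0=x>0,$$
where $\sigma>0$, and the discount rate satisfies $r>\max\{\alpha,0\}$. Capital ordered at time $\tau$ earns the cash flow $f(X_t)$ during $[\tau+\nu,\tau+\nu+T]$. Here $\nu\ge0$ is the lead time and $T>0$ is the lifetime. We write the cost, paid when the order is placed, as
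$$I=\kappa\int_\nu^{\nu+T}e^{-rt}\,dt,\tag{1}$$
and call $\kappa$ the *equivalent annual cost*. The following assumption holds throughout.

**Assumption 1.** The function $f$ is continuous and nondecreasing on $(0,\infty)$, $|f(x)|\le C(1+x)$, and $\inf f<\kappa<\sup f$.

The main examples are $f(x)=(x-c)^+$, where production can be suspended, and $f(x)=x-c$, where it cannot. The reward from one investment and the value of the firm are
$$\psi_T(x)=\int_\nu^{\nu+T}e^{-rt}\big(\mathbb E\{f(X_t)\}-\kappa\big)dt,\qquad v_T(x)=\sup\,\mathbb E\Big\{\sum_{i\ge1}e^{-r\tau_i}\psi_T(X_{\tau_i})\Big\}.$$
The supremum runs over stopping times with $\tau_{i+1}\ge\tau_i+T$, and infinite times contribute zero. Unless stated otherwise, $\kappa$ and $\nu$ stay fixed as $T$ varies.

Replication gives two elementary comparisons.

**Proposition 1.** *We have $v_S\ge v_{nS}$ for every integer $n\ge1$. For fixed $\kappa$ and $T$, the value is nonincreasing in $\nu$.*

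**Proof:** An order of lifetime $nS$ at time $\tau$ can be replaced by $n$ orders of lifetime $S$ at $\tau,\tau+S,\dots,\tau+(n-1)S$. A longer lead time can be imitated by delaying every order. By (1), neither change affects discounted revenues or costs. $\square$

It is convenient to remove the discounting. Let $Y=\sigma^{-1}\log X$, $y=\sigma^{-1}\log x$, and
$$\mu=\frac\alpha\sigma-\frac\sigma2,\qquad \delta=\sqrt{\mu^2+2r},\qquad\gamma=\delta-\mu,\qquad\beta=\delta+\mu.$$
Then $\gamma>\sigma$, $\beta>0$ and $\gamma+\beta=2\delta$. The exponent that Dahlgren and Leung call $\gamma$ is our $\gamma/\sigma$. Define
$$g(y)=e^{-r\nu}\big(\mathbb E\{f(X_\nu)\}-\kappa\big),\qquad h(y)=e^{-\gamma y}g(y),\qquad G(y)=\int_y^\infty h(z)\,dz.$$
The function $g$ is continuous and nondecreasing, takes both signs, and satisfies $|g(y)|\le C(1+e^{\sigma y})$. It is convex if $f$ is convex.

Under the measure $\tilde{\mathbb P}$ with density process $e^{-rt+\gamma(Y_t-y)}$, the process $Y$ is a Brownian motion with drift $\delta$. Let $(P_t)$ be its semigroup. Its Green density is $\delta^{-1}\min\{1,e^{2\delta(z-y)}\}$. Hence, if $\mathbf e$ is exponential with rate $2\delta$,
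$$\Gamma(y):=\delta\int_0^\infty P_th(y)\,dt=\mathbb E\{G(y-\mathbf e)\}.$$
The rescaled value is
$$w_T(y):=\delta e^{-\gamma y}v_T(x)=\sup\,\tilde{\mathbb E}\Big\{\sum_{i\ge1}(\Gamma-P_T\Gamma)(Y_{\tau_i})\Big\}.\tag{2}$$
The series converges absolutely in mean, because $\int_0^\infty P_t|h|\,dt<\infty$. Note that $\Gamma$ does not depend on $T$. It is the rescaled form of
$$\bar v(x)=\int_\nu^\infty e^{-rt}\big(\mathbb E\{f(X_t)\}-\kappa\big)dt,$$
the value of investing at once and replacing forever.

## 3. Analytical Results

### 3.1. An Auxiliary Random Walk

Let $p_t$ be the $N(\delta t,t)$ density, and let $(W_n)_{n\ge0}$ be the random walk with $W_0=0$ and step density $p_T$. Put
$$\rho=\sum_{n\ge1}p_{nT},\qquad \xi=\inf_{n\ge1}W_n,\qquad M=-(\xi\wedge0),\qquad m_0=\mathbb P(M=0).$$
Let $H$ be the first ascending ladder height, and let $U$ be its renewal measure, including the unit atom at zero. Let $R_d$ be the overshoot of the walk over the level $d\ge0$. As $d\to\infty$, its law converges to the one with density
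$$q(u)=\mathbb P(H>u)/\mathbb E\{H\},\qquad u\ge0.$$
We add a subscript $T$ to these objects when needed.

We use the following classical identities (Asmussen, 2003, Chapters VIII and XIII; Siegmund, 1985, Chapter VIII):
$$\mathbb E\{H\}=\frac{\delta T}{m_0},\qquad q(u)=\frac{\mathbb P(\xi>u)}{\delta T},\qquad\sum_{n\ge0}\mathbb P(W_n\in\cdot)=\frac1{m_0}\,U*\mathbb P(-M\in\cdot),\tag{3}$$
$$\mathbb P(M\in dt)=m_0e^{-2\delta t}U(dt),\qquad\mathbb P(M>d)=e^{-2\delta d}\,\mathbb E\{e^{-2\delta R_d}\},\tag{4}$$
$$\log\mathbb E\{e^{-sM}\}=\sum_{n\ge1}\frac1n\int_0^\infty(e^{-su}-1)p_{nT}(-u)\,du,\qquad s\ge0.\tag{5}$$
Here (3) collects Wald's identity, duality and the Wiener–Hopf factorization. The formulas in (4) come from the tilting relation $p_t(-u)=e^{-2\delta u}p_t(u)$, and (5) is Spitzer's identity.

The renewal equation gives $q*U=1/\mathbb E\{H\}$ on $[0,\infty)$. Together with (3), this yields
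$$q(u)+\int_0^\infty q(t)\rho(u-t)\,dt=\frac1{\delta T},\qquad u\ge0.\tag{6}$$
Let $Z$ be independent of $M$, with density $\zeta(u)=e^{-2\delta u}q(u)/a$ on $[0,\infty)$, where $a$ is the normalizing constant. By (4), the density of $M+Z$ is $m_0e^{-2\delta u}/(a\,\mathbb E\{H\})$. Therefore
$$M+Z\overset d=\mathbf e,\qquad a=\frac{m_0^2}{2\delta^2T}.\tag{7}$$

**Lemma 1.** *The density $q$ is smooth and positive on $[0,\infty)$. The function $\eta=-q'/q$ satisfies $\eta>0$ and $0\le\eta'\le1/T$.*

**Proof:** The set $\{(u,z_1,\dots,z_n):\min_jz_j>u\}$ is convex, and $(W_1,\dots,W_n)$ is Gaussian. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\mathbb P(\min_{1\le j\le n}W_j>u)$ is log-concave in $u$. Letting $n\to\infty$ and using (3), we find that $q$ is log-concave.

Next, $\xi$ has the law of $W_1-M'$, where $M'$ is an independent copy of $M$. Thus
$$\delta Tq(u)=\int_0^\infty p_T(u+t)\,\mathbb P(M\le t)\,dt,\qquad-\delta Tq'(u)=\mathbb E\{p_T(u+M)\}.\tag{8}$$
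This gives smoothness and $\eta>0$. It also shows that $e^{u^2/2T}q(u)$ is a mixture of exponentials. That function is therefore log-convex, which means $\eta'\le1/T$. $\square$

For $u,z\ge0$, define
$$\phi_u(z)=\frac{q(u+z)}{q(u)},\qquad\chi_u(z)=-\partial_u\phi_u(z)=\phi_u(z)\big(\eta(u+z)-\eta(u)\big).$$
By Lemma 1, $-\phi_u'$ is a probability density, and
$$0\le\chi_u\le-\phi_u',\qquad\phi_u(z)\le\phi_0(z)=\mathbb P(H>z).\tag{9}$$

The functions $\rho$ and $\rho'$ are jointly continuous in $(T,z)$, and they are bounded in $z$, locally uniformly in $T$. Writing $W_n=n\delta T+\sqrt T B_n$ shows that the law of $M$ is weakly continuous in $T$. By (8), $q$ is jointly continuous, and $q$ and its derivatives have Gaussian decay. These facts justify the differentiations under the integral sign below.

The dependence on $T$ is described by
$$k(u)=\tfrac12e^{-2\delta u}\rho'(u),\qquad V(u,s)=\frac1{2q(u)}\int_0^uq(u-t)\rho'(s+t)\,dt,\qquad V(u)=V(u,0).$$

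**Lemma 2.** *Let $Q(u)=\int_0^uq$. For $u>0$,*
$$\partial_T\mathbb P(Z>u)=V(u)\zeta(u),\qquad\partial_T\mathbb P(M\le u)=\mathbb E\{k(u-M);M\le u\},\tag{10}$$
$$-\partial_TQ(u)=\big(u/T-V(u)\big)q(u).\tag{11}$$
*Moreover, $V(0)=0$ and*
$$0<V'(u)\le\frac1{2T}.\tag{12}$$

**Proof:** In this proof, hats denote Laplace transforms and $*$ denotes convolution on $[0,\infty)$.

The forward equation can be written as $\partial_t[p_t(-u)]=\partial_u\big[\tfrac12e^{-2\delta u}p_t'(u)\big]$. We differentiate (5) term by term, which is allowed since the terms and their derivatives decay geometrically in $n$. Integration by parts and (7) give
$$\partial_T\log\mathbb E\{e^{-sM}\}=s\hat k(s)=-\partial_T\log\hat\zeta(s).$$
The transforms of the distribution functions of $Z$ and $M$ thus have $T$-derivatives $-\hat\zeta\hat k$ and $\mathbb E\{e^{-sM}\}\hat k$. Integrating in $T$ and inverting proves (10), since $\zeta*k=V\zeta$.

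Differentiating instead in $s$, we find that $-\hat\zeta'/\hat\zeta$ is the transform of
$$e^{-2\delta u}\Big(1-\sum_{n\ge1}\frac un\,p_{nT}(u)\Big)=e^{-2\delta u}\big(1-\delta T\rho(u)+T\rho'(u)\big).$$
Multiplying by $\hat\zeta$ and inverting gives
$$uq=Q-\delta T\,q*\rho+2TVq.\tag{13}$$

Letting $s\to\infty$ in (5) gives $\log m_0=-\sum_n n^{-1}\mathbb P(W_n<0)$. Hence $\partial_T\log m_0=\delta\rho(0)/2$, and (7) gives $\partial_T\log a=\delta\rho(0)-1/T$. Now
$$Q(u)=a\Big(1-e^{2\delta u}\mathbb P(Z>u)+2\delta\int_0^ue^{2\delta t}\mathbb P(Z>t)\,dt\Big).$$
Differentiate this in $T$, using (10) and $2\int_0^uVq=q*\rho-\rho(0)Q$. The result is
$$-\partial_TQ=Vq+(Q-\delta T\,q*\rho)/T,$$
which is (11) in view of (13).

Finally, eliminating $q*\rho$ from (13) by means of (6) yields
$$2TV(u)=u-\delta T+\int_0^\infty\phi_u(z)\big(1-\delta T\rho(-z)\big)dz.$$
Consequently,
$$2TV'(u)=1-\int_0^\infty\chi_u(z)\big(1-\delta T\rho(-z)\big)dz.$$
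Since $p_t(0)$ decreases in $t$, we have, for $z\ge0$,
$$0<\rho(-z)\le\rho(0)\le\frac1T\int_0^\infty p_t(0)\,dt=\frac1{\delta T}.$$
It now follows from (9) that
$$1\ge2TV'(u)\ge\delta T\int_0^\infty\big(-\phi_u'(z)\big)\rho(-z)\,dz>0.\qquad\square\tag{14}$$

One law is larger than another in the *dispersive order* if every difference between two of its quantiles is at least the corresponding difference for the other law.

**Corollary 1.** *The laws with densities $q_T$ and $\zeta_T$ increase strictly with $T$ in the dispersive order. For $S<T$, there is a continuous, strictly increasing function $j$ such that*
$$Z_S\overset d=Z_T-j(Z_T),\qquad0\le j(u)\le\big(1-\sqrt{S/T}\big)u.\tag{15}$$

**Proof:** By (10), each quantile $z$ of $Z_T$ solves $dz/dT=V_T(z)$. By (12), the distance between two quantiles has logarithmic derivative in $(0,1/(2T)]$. The increasing map that transports $Z_T$ to $Z_S$ therefore fixes $0$ and has difference quotients in $[\sqrt{S/T},1)$. This gives (15). For $q_T$, the quantiles move with velocity $u/T-V(u)$, whose slope is at least $1/(2T)$. $\square$

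### 3.2. Value Function and Optimal Stopping Rule

Define
$$L_T(y)=\mathbb E\{G(y-Z)\},\qquad\ell_T(y)=-L_T'(y)=e^{-\gamma y}\,\mathbb E\{e^{\gamma Z}g(y-Z)\}.$$
The last expectation is finite by (7), nondecreasing in $y$, and negative for very negative $y$. If $g(y_1)>0$ and $y>y_1$, it is at least
$$g(y_1)\,\mathbb P(\mathbf e\le y-y_1)-(\sup g^-)\,\mathbb E\{e^{\gamma\mathbf e};\mathbf e>y-y_1\}.$$
So it is positive above some level $\bar b$ that does not depend on $T$.

At a zero $y$ of $\ell_T$ we must have $g(y)>0$, so $g$ is not constant on $(-\infty,y]$. Since $\zeta>0$, the expectation is strictly positive to the right of $y$. Thus $\ell_T$ has a unique zero $b_T\le\bar b$. This point maximizes $L_T$, and it is continuous in $T$ because $\ell_T(y)$ is jointly continuous. Put
$$\Delta_T(y)=L_T(b_T\vee y)-L_T(y).$$
This function is strictly decreasing on $(-\infty,b_T]$ and vanishes on $[b_T,\infty)$.

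**Proposition 2.** *The rescaled value is*
$$w_T(y)=\mathbb E\{L_T(b_T\vee(y-M))\}=\Gamma(y)+\mathbb E\{\Delta_T(y-M)\}.\tag{16}$$
*It is optimal to order as soon as the refraction constraint allows and $X_t\ge x_T^*:=e^{\sigma b_T}$.*

**Proof:** We use the usual verification argument (cf. Christensen and Lempa, 2015, Proposition 3.1). The two expressions in (16) agree by (7). Call their common value $w$. It is nonnegative and bounded, is constant on $(-\infty,b_T]$, and tends to zero at $+\infty$. By (4),
$$-e^{2\delta y}w'(y)=m_0\int_{[0,\infty)}e^{2\delta(y-t)}\ell_T^+(y-t)\,U(dt).$$
This is nondecreasing in $y$, because $e^{\gamma y}\ell_T(y)$ is. So $w(Y_t)$ is a concave function of the $\tilde{\mathbb P}$-martingale $e^{-2\delta Y_t}$, and hence a supermartingale.

Since $-M=\xi\wedge0$ and $\xi\overset d=W_1-M'$, we have
$$(w-P_Tw)(y)-(\Gamma-P_T\Gamma)(y)=\mathbb E\{\Delta_T(y)-\Delta_T(y+\xi);\xi>0\}.\tag{17}$$
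The right side is positive for $y<b_T$ and zero otherwise. For any admissible rule, with $w(Y_\infty)=0$, it follows that
$$\tilde{\mathbb E}\{(\Gamma-P_T\Gamma)(Y_{\tau_i})\}\le\tilde{\mathbb E}\{w(Y_{\tau_i})-w(Y_{\tau_i+T})\}\le\tilde{\mathbb E}\{w(Y_{\tau_i})-w(Y_{\tau_{i+1}})\}.$$
Summing over $i$ gives $w_T\le w$.

For the threshold rule, all $\tau_i$ are finite under $\tilde{\mathbb P}$, both inequalities are equalities, and $w(Y_{\tau_1})=w(y)$. Since $w(Y_{\tau_i})\to0$ boundedly, this rule attains $w(y)$. $\square$

For a waiting firm, (16) reads $w_T=\max_b\mathbb E\{G(b-Z_T)\}$. The firm aims at the peak of the unimodal function $G$, and the lifetime enters only through the error $Z_T$. The next lemma gives the marginal effect of lifetime at any price.

**Lemma 3.** *Let $D=(y-b_T-M)^+$ and $\bar V(u)=\mathbb E\{e^{-2\delta D}V(u,D)\}$. Then*
$$\partial_Tw_T(y)=\int_0^\infty\bar V(u)\,h(b_T-u)\,\zeta(u)\,du.\tag{18}$$

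**Proof:** Consider
$$\Phi(T_1,T_2,b)=\mathbb E\{L_{T_1}(b\vee(y-M_{T_2}))\}=L_{T_1}(b)-\int_b^{b\vee y}\ell_{T_1}(z)\,\mathbb P(M_{T_2}\le y-z)\,dz.$$
We have $L_T(z)=G(z)+\int_0^\infty h(z-u)\mathbb P(Z>u)\,du$, so (10) gives
$$\partial_TL_T(z)=\int_0^\infty k(t)\ell_T(z-t)\,dt.$$
Domination holds because $k$ and $V\zeta$ are bounded by $Ce^{-2\delta u}$, while $\gamma<2\delta$.

With $D=(y-b-M_{T_2})^+$, the partial derivatives of $\Phi$ in $T_1$ and $T_2$ are therefore
$$\mathbb E\int_0^\infty k_{T_1}(t)\,\ell_{T_1}(b+D-t)\,dt\qquad\text{and}\qquad-\mathbb E\int_0^Dk_{T_2}(t)\,\ell_{T_1}(b+D-t)\,dt.$$
Both are jointly continuous. At $T_1=T_2=T$, their sum is
$$\mathbb E\int_0^\infty k(D+t)\ell_T(b-t)\,dt=\int_0^\infty\mathbb E\{e^{-2\delta D}V(u,D)\}\,h(b-u)\,\zeta(u)\,du.$$

By unimodality of $L_T$, the point $b_T$ maximizes $\Phi(T,T,\cdot)$. Hence $w_{T'}(y)-w_T(y)$ lies between the values of $\Phi(T',T',b)-\Phi(T,T,b)$ at $b=b_T$ and at $b=b_{T'}$. The continuity of $b_T$ gives (18). $\square$

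### 3.3. Comparison of Lifetimes

We can now state the main results. The proofs are in Appendices A and B.

**Theorem 1.** *There is an absolute constant $\theta_0>0$ with the following property. Let Assumption 1 hold, and let $S<T$ be two lifetimes with the same equivalent annual cost and lead time.*

*(i) We have $x_S^*<x_T^*$, and $v_S(x)>v_T(x)$ for all $x\le x_S^*$.*

*(ii) If $f$ is convex, then $v_S(x)>v_T(x)$ for all $x\le x_T^*$.*

*(iii) The limit $\lim_{x\to\infty}x^{\beta/\sigma}\big(v_T(x)-\bar v(x)\big)$ is finite and strictly decreasing in $T$. In particular, $v_S(x)>v_T(x)$ for all sufficiently large $x$.*

*(iv) If $T/S$ is an integer, or if $\delta^2S\le\theta_0$, then $v_S(x)>v_T(x)$ for all $x>0$.*

**Theorem 2.** *Fix $r,\alpha,\sigma,\nu,f$ and $\kappa$ as in Section 2, a non-integer $\lambda>1$, and $N\ge1$. For all sufficiently large $S$, there are prices $x_1<\dots<x_{2N}$ such that*
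$$v_S(x_i)>v_{\lambda S}(x_i)\ \text{ for odd }i,\qquad v_S(x_i)<v_{\lambda S}(x_i)\ \text{ for even }i.$$

**Remark 1.** Take $\nu=0$. Multiplying $r$, $\alpha$ and $\sigma^2$ by a common factor has the same effect on the ranking as multiplying both lifetimes by that factor. Theorems 1 and 2 thus imply that $S$ is at least as good as $T$ at every price in every market if and only if $S$ divides $T$.

**Remark 2.** Reswitching has a simple interpretation. At a high price, the freedom to stop reinvesting matters only if the price later collapses. Given a collapse, its discount-weighted date is about $y/\delta$, with fluctuations of order $\sqrt y$. For long lifetimes, the better asset is then the one whose replacement cycle ends near that date.

## 4. Application to Infrastructure Investments

### 4.1. Critical Investment Cost

Consider long-lived capital with lifetime $T$ and cost $I_{large}$, whose equivalent annual cost satisfies Assumption 1. Let $v_S(x;I)$ be the value of capital with lifetime $S<T$ and cost $I$. Following Dahlgren and Leung (2015), define the critical cost and its NPV benchmark by
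$$I_{crit}=\sup\{I:v_S(x;I)\ge v_T(x)\text{ for all }x\},\qquad I'_{crit}=I_{large}\,\frac{1-e^{-rS}}{1-e^{-rT}}.$$
Let $I_{entry}$ be defined like $I_{crit}$, with the inequality required only for all sufficiently small $x$. It is the break-even cost for a firm that is waiting to enter the market.

**Corollary 2.** *If the lead times are equal, then*
$$I_{crit}\le I'_{crit}<I_{entry}.$$
*The first inequality is an equality if $T/S$ is an integer or $\delta^2S\le\theta_0$. It is strict for the long lifetimes of Theorem 2.*

**Proof:** At $I=I'_{crit}$ the two annual costs agree. The value $v_S(x;I)$ is nonincreasing in $I$, and it is Lipschitz in $I$ with constant $(1-e^{-rS})^{-1}$.

A cost slightly above $I'_{crit}$ corresponds to some $\kappa'>\kappa$ that still satisfies Assumption 1. By Theorem 1(iii),
$$\lim_{x\to\infty}\big(v_S(x;I)-v_T(x)\big)=-(\kappa'-\kappa)e^{-r\nu}/r<0.$$
Thus $I_{crit}\le I'_{crit}$. The equality cases follow from Theorem 1(iv), and the strict case from Theorem 2 and continuity in $I$.

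Finally, Theorem 1(i) gives $L_S(b_S)>L_T(b_T)$. Since $L_S(b)$ is continuous in the annual cost for fixed $b$, the inequality $\max L_S>\max L_T$ survives a small increase in $I$. $\square$

The example of Dahlgren and Leung has $f(x)=(x-c)^+$ and
$$r=0.1,\quad\alpha=0.05,\quad\sigma=0.2,\quad c=0.1,\quad I_{large}=1,\quad T=25,\quad S=2.5.$$
With lead times $\nu_{large}=5$ and $\nu_{small}=0.3$, they obtain $I_{crit}\approx0.5$ numerically, against $I'_{crit}\approx0.24$. Since $T/S=10$, Corollary 2 shows that $I_{crit}$ would equal $I'_{crit}$ exactly if the lead times were the same. The tenfold reduction in lifetime does not by itself raise the critical cost above the benchmark.

### 4.2. Sensitivity to Lifetime and Lead Time

For a waiting firm a shorter life does earn a premium, which can be bounded explicitly when $f(x)=x-c$ and $c+\kappa>0$. In this case,
$$L_T(b)=\frac{e^{-(r-\alpha)\nu}\,\mathbb E\{e^{(\gamma-\sigma)Z}\}}{\gamma-\sigma}\,e^{-(\gamma-\sigma)b}-\frac{e^{-r\nu}(c+\kappa)\,\mathbb E\{e^{\gamma Z}\}}{\gamma}\,e^{-\gamma b}.$$
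Maximizing over $b$, and using $r-\alpha\gamma/\sigma=\gamma(\gamma-\sigma)/2$, we get
$$L_T(b_T)=\frac{\sigma}{\gamma(\gamma-\sigma)}\Big[(c+\kappa)\,e^{\sigma\gamma\nu/2}\,\Pi(T)\Big]^{1-\gamma/\sigma},\qquad\Pi(T)=\frac{\mathbb E\{e^{\gamma Z_T}\}}{\mathbb E\{e^{(\gamma-\sigma)Z_T}\}^{\gamma/(\gamma-\sigma)}}.$$
A waiting firm should therefore choose the asset with the smallest *adjusted annual cost* $(c+\kappa)e^{\sigma\gamma\nu/2}\Pi(T)$.

By Jensen's inequality $\Pi\ge1$, and by Theorem 1(i) it is strictly increasing. As $T\to\infty$, we have $M\to0$ in probability, so (7) gives
$$1\le\Pi(T)<\Pi(\infty)=\frac{2\delta}{\beta}\Big(\frac{\beta+\sigma}{2\delta}\Big)^{\gamma/(\gamma-\sigma)}.$$
For the parameters above, $\Pi(\infty)\approx1.0533$. No reduction in lifetime is then worth more than about 5.3% of total annual cost to a waiting firm.

Equating the adjusted annual costs, and using $1<\Pi(T)/\Pi(S)<\Pi(\infty)$, gives Table 1. Under this linear cash flow, the lead time accounts for most of the doubling of the break-even cost.

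| $\nu_{small}$ | $\nu_{large}$ | $I'_{crit}$ | Bounds on $I_{entry}$ |
|---|---|---|---|
| 5 | 5 | 0.241 | (0.240, 0.262) |
| 0.3 | 5 | 0.241 | (0.483, 0.521) |

*Table 1. Break-even cost of a 2.5-year asset against a 25-year asset for a waiting firm, with $f(x)=x-c$.*

## 5. Conclusions

We have compared repeated investments that differ in lifetime but share an equivalent annual cost and a lead time. Under a geometric Brownian price and Assumption 1, a firm that would wait under both lifetimes always prefers the shorter one. So does a firm facing a sufficiently high price. In between, the ranking can depend on how the replacement cycles fit the remaining profitable period. Only divisibility guarantees the same ranking at all prices in all markets.

Two quantitative questions remain open. We have not computed $\theta_0$, nor located the value of $\delta^2S$ at which reswitching begins for a given ratio. Also, the reversals constructed in Theorem 2 are exponentially small in the lifetime when the market is fixed, and we have not determined the largest possible relative advantage of the longer life. It would further be useful to study mean-reverting prices, for which the reduction to a random walk is unavailable.

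## Appendix A. Proof of Theorem 1

We repeatedly use a single-crossing argument. Suppose that $\int_0^\infty\varphi=0$, that $\varphi\ge0$ on $(0,u_0)$ and $\varphi\le0$ on $(u_0,\infty)$, and that $\varphi(u)<0$ for large $u$. If $A$ is nondecreasing, and strictly increasing for large $u$, then
$$\int_0^\infty A\varphi=\int_0^\infty\big(A-A(u_0)\big)\varphi<0.\tag{A.1}$$
Because $\ell_T(b_T)=0$, this applies to $\varphi(u)=h(b_T-u)\zeta(u)$.

### A.1. Part (i)

Write $Z=Z_T$ and $Z'=Z-j(Z)$, as in (15). Then $Z'$ is an increasing function of $Z$, and $\mathbb E\{e^{\gamma Z'}g(b_S-Z')\}=0$. By the monotonicity of $g$ and (A.1),
$$\mathbb E\{e^{\gamma Z}g(b_S-Z)\}\le\mathbb E\{e^{\gamma j(Z)}\,e^{\gamma Z'}g(b_S-Z')\}<0.$$
Hence $b_S<b_T$.

If $y\le b_S$, then for every lifetime $t\in[S,T]$ we have $D=0$ and $\bar V=V$ in Lemma 3. By (12) and (A.1), $\partial_tw_t(y)<0$ on $[S,T]$. Thus $w_S(y)>w_T(y)$.

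### A.2. Part (ii)

Some multiple of $S$ lies in $[T/2,T)$. By Proposition 1, we may therefore assume that $S\ge T/2$, so that $j(u)\le u/2$.

Put $b=b_T$. For $y\le b$, we have $w_T(y)=L_T(b)$. We also have $w_S(y)\ge L_S(b)$, since $L_S$ decreases on $[b_S,\infty)$. It suffices to show that $L_T(b)<L_S(b)$.

By (15), with $Z=Z_T$,
$$L_T(b)-L_S(b)=e^{-\gamma b}\int_0^\infty e^{-\gamma t}\,\mathbb E\{e^{\gamma Z}g(b-Z+t);\,j(Z)>t\}\,dt.$$
For $0<t<\sup j$, the event $\{j(Z)>t\}$ has the form $\{Z>u\}$ with $u\ge2t$. Let $\tilde q(z)=e^{-\beta z}q(z)=ae^{\gamma z}\zeta(z)$. As $g$ is nondecreasing, it is enough to prove that
$$J(u):=\int_u^\infty g(b-z+u/2)\,\tilde q(z)\,dz<0\qquad\text{for all }u>0.$$

By Lemma 1, $-\tilde q'>0$. Set $F(s)=\int_0^sg(b-z)\,dz$. Since $g$ is convex, the mean of $g(b-\cdot)$ over $[u/2,s-u/2]$ is at most its mean over the concentric interval $[0,s]$. Fubini's theorem then gives
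$$J(u)=\int_u^\infty\big(-\tilde q'(s)\big)\int_{u/2}^{s-u/2}g(b-z)\,dz\,ds\le\int_0^\infty\Big(1-\frac us\Big)^+\big(-\tilde q'(s)\big)F(s)\,ds.$$
The function $F$ is concave, with $F(0)=0$, $F'(0)=g(b)>0$ and $F(\infty)=-\infty$. So it changes sign once, from positive to negative. Moreover,
$$\int_0^\infty(-\tilde q')F=\int_0^\infty g(b-z)\tilde q(z)\,dz=0.$$
By (A.1), $J(u)<0$.

### A.3. Part (iii)

For $y\ge b_T$, equations (16) and (4) give
$$e^{2\delta y}(w_T-\Gamma)(y)=-\int_{-\infty}^{b_T}\mathbb E\{e^{-2\delta R_{y-z}}\}\,e^{2\delta z}\ell_T(z)\,dz.$$
The left side equals $\delta x^{\beta/\sigma}(v_T(x)-\bar v(x))$. Since $\mathbb E\{e^{-2\delta R_d}\}\to a$, dominated convergence shows that it tends to $K(T,b_T)$ as $y\to\infty$, where
$$K(T,b)=-a\int_{-\infty}^be^{2\delta z}\ell_T(z)\,dz=-\int_0^\infty e^{\beta(b-u)}g(b-u)\,Q_T(u)\,du.$$
The point $b_T$ maximizes $K(T,\cdot)$. By (11) and the envelope argument of Lemma 3,
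$$\frac d{dT}K(T,b_T)=\int_0^\infty\Big(\frac uT-V(u)\Big)e^{\beta(b_T-u)}g(b_T-u)\,q(u)\,du.$$
The first factor is strictly increasing by (12). The rest of the integrand is a positive multiple of $h(b_T-u)\zeta(u)$. Hence the derivative is negative by (A.1).

### A.4. Part (iv)

Suppose first that $T/S$ is an integer. Replicate the optimal $T$-rule as in Proposition 1. With positive probability, the resulting $S$-rule places its second order when $Y<b_S$, where (17) for lifetime $S$ is strictly positive. By the proof of Proposition 2, this rule is strictly suboptimal. Thus $v_S>v_T$.

For the other case, we establish the following claim.

**Claim.** *There is an absolute constant $\delta_0\in(0,1]$ such that $\bar V'(u)>0$ for all $u$ and $y$ whenever $\delta\sqrt T\le\delta_0$.*

Given the claim, (18) and (A.1) show that $t\mapsto v_t(x)$ is strictly decreasing on $(0,\delta_0^2/\delta^2]$ for every $x$. Set $\theta_0=\delta_0^2/2$. If $\delta^2S\le\theta_0$ and $n=\lceil T/S\rceil-1$, then $S<T/n\le2S$. Therefore $v_S>v_{T/n}\ge v_T$, as required.

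To prove the claim, we may use Brownian scaling to take $T=1$ and $\delta\le1$. Below, $C$ denotes absolute constants.

*Step 1: ladder heights.* We have
$$\mathbb P(B_1>z)\le\mathbb P(H>z)\le2\,\mathbb P(B_1>z-1),\qquad z\ge0.\tag{A.2}$$
The lower bound holds because $H=W_1$ on $\{W_1>0\}$. For the upper bound, let $\bar F(z)=\mathbb P(W_1>z)$. Log-concavity of $\bar F$ gives
$$\mathbb P(H>z)=\frac{q(z)}{q(0)}=\frac{\mathbb E\{\bar F(z+M)\}}{\mathbb E\{\bar F(M)\}}\le\frac{\bar F(z)}{\bar F(0)}.$$
From (A.2), (3) and the renewal equation, we obtain
$$m_0\le C\delta,\qquad U([t,t+1])\le1/\mathbb P(H>1)\le C.$$
By (9),
$$\mathbb P(R_d>z)=\int_{[0,d]}\mathbb P(H>d-t+z)\,U(dt)\le\mathbb P(H>z),$$
so that $\mathbb E\{e^{-2\delta R_d}\}\ge1-C\delta$.

*Step 2: a lower bound for $V'$.* We have $\delta\rho(0)\ge\delta\int_1^\infty p_t(0)\,dt\ge1-\delta$. For $z\ge0$,
$$0<\rho'(-z)=\sum_{n\ge1}(\delta+z/n)\,p_n(-z)\le1+2z.$$
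Integrating by parts in (14), and using (9) and (A.2), we get
$$2V'(u)\ge\delta\rho(0)-\delta\int_0^\infty\phi_u(z)\rho'(-z)\,dz\ge1-C\delta.$$

*Step 3: $\rho'(z)\ge-Ce^{-z}$ for all real $z$.* For $z\le0$, we have $\rho'(z)>0$. For $0<z\le1$, the series gives $\rho'(z)\ge-2z$.

For $z\ge1$, apply Poisson summation to the Schwartz function $t\mapsto p_t'(z)\mathbf 1_{\{t>0\}}$. Recall that
$$\int_0^\infty e^{-st}p_t(z)\,dt=\frac{e^{(\delta-\omega)z}}{\omega},\qquad\omega=\sqrt{\delta^2+2s},\quad\operatorname{Re}s\ge0.$$
It follows that
$$\rho'(z)=\sum_{n\in\mathbb Z\setminus\{0\}}\Big(\frac\delta{\omega_n}-1\Big)e^{(\delta-\omega_n)z},\qquad\omega_n=\sqrt{\delta^2+4\pi in}.$$
Since $\operatorname{Re}\omega_n\ge\sqrt{2\pi|n|}>2$, this gives $|\rho'(z)|\le Ce^{-z}$.

*Step 4: $\partial_uV(u,s)\ge-Ce^{-s}$ for $u,s\ge0$.* Differentiate (6) at the point $u+s$ and split the integral at $t=u$. This yields
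$$2V(u,s)=-\phi_u'(s)-\int_0^\infty\phi_u(z)\rho'(s-z)\,dz,$$
and hence
$$2\partial_uV(u,s)=\chi_u'(s)+\int_0^\infty\chi_u(z)\rho'(s-z)\,dz.$$
By Lemma 1 and (9), $0\le\chi_u(z)\le z\,\mathbb P(H>z)$. Step 3 and (A.2) then bound the integral below by $-Ce^{-s}$.

Lemma 1 also gives $\phi_u(s)\le e^{-\eta(u)s}$. Combined with (9), this shows that $\phi_u(s)\le e^{-\eta(u)s/2}\,\mathbb P(H>s)^{1/2}$. Therefore
$$\begin{aligned}\chi_u'(s)&=\phi_u(s)\big[\eta'(u+s)-\eta(u+s)\big(\eta(u+s)-\eta(u)\big)\big]\\&\ge-s\big(\eta(u)+s\big)\phi_u(s)\ge-(1+s^2)\,\mathbb P(H>s)^{1/2}\ge-Ce^{-s}.\end{aligned}$$

*Step 5: conclusion.* Put $d=y-b_T$. If $d\le0$, then $\bar V=V$ and (12) applies. If $d>0$, then (4) gives
$$e^{2\delta d}\,\bar V'(u)=\mathbb E\{e^{-2\delta R_d}\}\,V'(u)+m_0\int_{[0,d]}\partial_uV(u,d-t)\,U(dt).$$
By Steps 1, 2 and 4, the right side is at least $\tfrac12-C\delta$, uniformly in $u$ and $d$. This proves the claim. $\square$

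## Appendix B. Proof of Theorem 2

By (16) and (4),
$$E_T(y):=e^{2\delta y}(w_T-\Gamma)(y)=m_0\int_{[0,\infty)}e^{2\delta(y-t)}\Delta_T(y-t)\,U(dt).\tag{B.1}$$
The difference $v_S-v_T$ has the sign of $E_S-E_T$.

We first bound $\Delta_T$ uniformly in $T$. The function $G$ is bounded above and satisfies $|G(z)|\le C(1+e^{-\gamma z})$. By (7), the same bounds hold for $L_T$, with constants independent of $T$. Since $G(-\infty)=-\infty$, there is a $z_0$ with $G\le-1$ on $(-\infty,z_0]$, and so $L_T\le-1$ there. On the other hand, $L_T\ge0$ on $[b_T,\infty)$, and $b_T\le\bar b$. Hence
$$\mathbf 1_{\{z\le z_0\}}\le\Delta_T(z)\le Ce^{-\gamma z}\,\mathbf 1_{\{z\le\bar b\}}\qquad\text{for all }T>0.\tag{B.2}$$

Now fix $s>0$, put $y=s\delta T$, and let $T\to\infty$. The positive constants below may depend on $s$, but not on $T$. Note that $m_0\ge1-\sum_n\mathbb P(W_n<0)\to1$.

*Case 1: $s=n$ is an integer.* Let $A=[y-z_0,y-z_0+1]$. If the first $n$ steps of the walk are positive, then $W_n$ is a ladder point. Thus, for large $T$,
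$$U(A)\ge\mathbb P(W_n\in A)-n\,\mathbb P(W_1\le0)\ge c_1T^{-1/2}.$$
By (B.1) and (B.2),
$$E_T(s\delta T)\ge c_2T^{-1/2}.\tag{B.3}$$

*Case 2: $s$ is not an integer.* On $(0,\infty)$ we have $U(dt)\le\rho(t)\,dt$. Once $y>\bar b$, (B.1) and (B.2) give
$$E_T(y)\le C\int_{y-\bar b}^\infty e^{\beta(y-t)}\rho(t)\,dt.$$
Let $\varepsilon=\delta\operatorname{dist}(s,\mathbb Z)/2$. If $|t-y|\le\varepsilon T$, then $t$ is at distance at least $\varepsilon T$ from every mean $n\delta T$. Summing the Gaussian densities gives $\rho(t)\le Ce^{-c_3T}$ for such $t$. For $t>y+\varepsilon T$, we use the bound $\rho\le C$, valid for $T\ge1$, together with the factor $e^{\beta(y-t)}$. Hence, for large $T$,
$$E_T(s\delta T)\le Ce^{-c_4T}.\tag{B.4}$$

Finally, let $T=\lambda S$, and consider $y=s\delta S=(s/\lambda)\delta T$ with $s$ fixed. Apply (B.3) and (B.4) to both lifetimes. For all large $S$, we obtain
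$$E_S(y)>E_T(y)\ \text{ if }s\in\mathbb N\setminus\lambda\mathbb N,\qquad E_S(y)<E_T(y)\ \text{ if }s\in\lambda\mathbb N\setminus\mathbb N.$$
Two consecutive integers cannot both lie in $\lambda\mathbb N$, because $\lambda>1$. Two consecutive multiples of $\lambda$ cannot both be integers, because $\lambda\notin\mathbb N$. Both sets are therefore unbounded, and we can choose $s_1<\dots<s_{2N}$ alternately from them, starting with the first. For all sufficiently large $S$, the prices $x_i=e^{\sigma s_i\delta S}$ have the required properties. $\square$
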